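# Minimax rates for simultaneous inference in a stereological model with oriented cylinders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligned circular cylinders are cut by a plane parallel to their axes, and $n$ rectangular profiles are measured. McGarrity, Sietsma and Jongbloed estimated the distribution function of the volume, surface area or aspect ratio at one point, at rate $\sqrt{\ln n/n}$. We determine how far this accuracy extends when many such probabilities are estimated at once. We assume that the cylinders have bounded size and that the squared radius has a bounded conditional density given the height. Each probability corresponds to a level curve. For every separable family of curves that stays away from the two ends of the radius range, and for every $n$, we find the minimax maximal error up to constants that do not depend on the family. It is given by a generic chaining functional for a logarithmic distance. For such families the rate $\sqrt{\ln n/n}$ cannot be improved, and it is attainable exactly when certain packing numbers are bounded. Over all characteristics that increase with radius and height, the minimax rate is $n^{-1/3}$, whereas three-dimensional data give $O(\ln n/\sqrt n)$.

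## 1. Introduction

A planar section of an opaque material is much cheaper than a three-dimensional (3D) reconstruction, and it is natural to ask how much accuracy it gives up. For the spheres of Wicksell (1925), the loss is small. Groeneboom and Jongbloed (1995) showed that the optimal rate for the size distribution at a point is $\sqrt{\ln n/n}$. Golubev and Levit (1998) obtained efficient estimators under Hölder conditions, and Gili, Jongbloed and van der Vaart (2023) proved that the isotonic estimator is adaptive and efficient. Wang and Woodroofe (2007) studied a version with marks.

McGarrity, Sietsma and Jongbloed (2014) modeled the bands in dual phase steel by oriented cylinders. They obtained the same pointwise rate for the distributions of the squared radius, height, aspect ratio, surface area and volume. Their model raises a question that spheres do not. All increasing measures of the size of a sphere are equivalent, but cylinders have an infinite-dimensional family of inequivalent ones. If the relevant characteristic is unknown, or is selected after the section has been seen, then the error must be controlled over a whole family.

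In this paper we find the order of the minimax error for an arbitrary family. We assume bounded cylinders and a bounded conditional density of the squared radius. The family must be separable and, for the lower bound, its level curves must stay away from the ends of the radius range. Theorem 1 gives the answer up to constants, for every sample size. Theorem 2 gives a simpler formula in terms of packing numbers that is accurate within a factor $\ln\ln n$, and an example shows that this factor can occur. For large families, the cost of sectioning turns out to be a power of $n$.

The efficiency results above concern one point of one distribution function. For deconvolution, Söhl and Trabs (2012) proved uniform limit theorems over the translates of a functional whose smoothness exceeds the degree of ill-posedness. Here these two indices coincide, and the family has no prescribed structure. We know of no earlier matching bounds for general families in this model.

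Our estimator combines robust means with generic chaining, an idea taken from Bartl and Mendelson (2025). Most of the work lies in the lower bound, which must hold for all estimators. It uses a theorem on Bernoulli processes from Talagrand (2014) and a counting argument of Alon, Hanneke, Holzman and Moran (2021).

Section 2 states the model and the main theorem. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 derives explicit rates, and Section 6 applies them to cylinder characteristics. A combinatorial lemma is proved in the Appendix.

## 2. Cylinder model

Let $X$ be the squared radius and $H$ the height of a cylinder. Fix $K>1$ and a compact interval $I\subset(0,\infty)$. Let $\mathcal F$ consist of all laws $F$ of $(X,H)$ on $[0,1]\times I$ under which $X$, given $H=h$, has a density $f(x|h)\le K$. The height law $F_H$ is unrestricted. The Abel transform, which always acts on the first variable, satisfies

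$$
Au(z)=\int_z^\infty\frac{u(x)}{\sqrt{x-z}}\,dx,\qquad AAu(x)=\pi\int_x^\infty u(y)\,dy. \tag{1}
$$

As in McGarrity, Sietsma and Jongbloed (2014), the squared half-widths and heights $(Z_i,H_i)$, $i\le n$, of the observed rectangles are independent with law

$$
\frac{Af(z|h)}{2E_F\sqrt X}\,dz\,F_H(dh),\qquad 0\le z\le1 .
$$

A *curve* is a measurable function $q:I\to[0,1]$, and we put $\theta_F(q)=P_F(X>q(H))$. For example, $q(h)=\min\{1,t/(\pi h)\}$ gives the probability that the volume exceeds $t$. For a nonempty family $\mathcal Q$ of curves, the minimax risk is

$$
R_n=\inf_{\hat\theta}\ \sup_{F\in\mathcal F}\ E\sup_{q\in\mathcal Q}|\hat\theta(q)-\theta_F(q)| .
$$

**Assumption 1.** There is a countable subfamily of $\mathcal Q$ such that every $q\in\mathcal Q$ is the pointwise limit of a sequence in it.

**Assumption 2.** For a fixed $a\in(0,1/2)$, all curves in $\mathcal Q$ take values in $[a,1-a]$.

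Assumption 1 serves only for measurability and is in force throughout.

Write $\ln_+u=\max(0,\ln u)$. For a probability measure $\mu$ on $I$ and $0<\varepsilon\le1$, define

$$
d_{\mu,\varepsilon}(q,q')^2=\int\ln_+\frac{|q(h)-q'(h)|}{\varepsilon}\,\mu(dh).
$$

This is not a metric, but diameters are defined as usual. A sequence of partitions $\mathcal A_k$ of $\mathcal Q$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. It need not be nested. Let $\mathcal A_k(q)$ be the cell containing $q$, and set

$$
\Gamma(\varepsilon)=\sqrt{\ln(e/\varepsilon)}+\sup_\mu\ \inf_{(\mathcal A_k)\text{ admissible}}\ \sup_{q\in\mathcal Q}\ \sum_{k\ge0}2^{k/2}\operatorname{diam}\big(\mathcal A_k(q),d_{\mu,\varepsilon}\big).
$$

The function $\Gamma$ is nonincreasing and may be infinite. Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ and $O(\cdot)$ are positive and depend only on $K$ and $a$.

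**Theorem 1.** *Under Assumptions 1 and 2, for every $n\ge1$,*

$$
R_n\asymp\inf_{0<\varepsilon\le1}\Big\{\varepsilon+\frac{\Gamma(\varepsilon)}{\sqrt n}\Big\}. \tag{2}
$$

*The upper bound does not require Assumption 2.*

Three elementary facts will be used. First, to bound $\Gamma$ up to a constant, it suffices to use partitions with $\ln|\mathcal A_k|\le C2^k$. Indeed, prefixing a bounded number of trivial partitions makes such a sequence admissible, and $d_{\mu,\varepsilon}^2\le\ln(1/\varepsilon)$. Second, for $x,y,z\geq0$,

$$
\ln_+(x+y+z)\le\ln3+\ln_+x+\ln_+y+\ln_+z. \tag{3}
$$

Third, with $\omega_b=2^{2^b-1}$,

$$
\ln_+u\le\sum_{b\ge0}2^b\,1\{u>\omega_b\}\le1+3\ln_+u . \tag{4}
$$

To see this, note that the sum equals $2^{b+1}-1$ when $\omega_b<u\le\omega_{b+1}$.

## 3. Nonparametric estimation

This section proves the upper bound in Theorem 1. We may assume that $\mathcal Q$ is countable. Since $\theta_F$ is continuous under pointwise convergence, an estimator on the countable subfamily extends, by upper limits along fixed sequences, with the same maximal error. Fix $\varepsilon$ with $G=\Gamma(\varepsilon)<\infty$, and note that $G\ge1$.

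### 3.1. Smoothed inversion

Put $r(h)=E_F[\sqrt X|H=h]\ge c$. Given an observed height $h$, the variable $Z$ has density $g(z|h)=Af(z|h)/(2r(h))\le C$. By (1),

$$
N(x|h):=Ag(x|h)=\frac{\pi P_F(X>x|H=h)}{2r(h)}
$$

is $C$-Lipschitz in $x\geq0$. Let $N(q)=E\,N(q(H_1)|H_1)$. Then

$$
\theta_F(q)=\frac{N(q)}{N(0)},\qquad N(0)=\frac{\pi}{2E_F\sqrt X}\ge\frac\pi2. \tag{5}
$$

Define

$$
\psi_x(z)=\frac1\varepsilon\int_x^{x+\varepsilon}(z-y)^{-1/2}1\{y<z\}\,dy .
$$

Its mean under $g(\cdot|h)$ is the average of $N(\cdot|h)$ over $[x,x+\varepsilon]$. This mean is therefore $C$-Lipschitz in $x$ and within $C\varepsilon$ of $N(x|h)$.

We have $\psi_x(z)\le C\max(\varepsilon,z-x)^{-1/2}1\{z>x\}$. If $x<x'$ and $z-x>2(x'-x+\varepsilon)$, then also $|\psi_x(z)-\psi_{x'}(z)|\le C(x'-x)(z-x)^{-3/2}$. Integration gives

$$
\int_0^1\psi_x^2\le C\ln\frac e\varepsilon,\qquad \int_0^1(\psi_x-\psi_{x'})^2\le C+C\ln_+\frac{|x-x'|}{\varepsilon}. \tag{6}
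$$

### 3.2. Construction of the estimator

Condition on the observed heights. Round each $q(H_i)$ down to a multiple $v_i$ of $\varepsilon$. The resulting vectors $v$ form a finite set $\mathcal V$. Rounding turns a difference $u$ into one of size at most $2\max(|u|,\varepsilon)$.

Apply the definition of $\Gamma$ to the empirical law of the heights, and select one curve in each cell. This gives maps $p_k:\mathcal V\to\mathcal V$, with at most $2^{2^k}$ values, such that for every $v$,

$$
\sum_k2^{k/2}d_k\le G,\qquad\text{where } d_k^2=\frac1n\sum_i\ln_+\frac{|v_i-(p_kv)_i|}{2\varepsilon}.
$$

Call $(i,k)$ *bad* for $v$ if $|v_i-(p_kv)_i|>4\varepsilon$, and *good* otherwise. The proportion of bad indices at level $k$ is at most $2d_k^2\le2G^22^{-k}$. Put

$$
k_0=\lceil\log_2G^2\rceil,\qquad k_1=k_0+\lceil\log_2(4n)\rceil .
$$

No index is bad at level $k_1$. We use only $p_0,\dots,p_{k_1}$ and choose them as functions of $\mathcal V$. There are finitely many possible sets $\mathcal V$, so the choice is measurable.

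Define the *links*

$$
\chi_{0,i}=\psi_{(p_0v)_i},\qquad \chi_{k,i}=\psi_{(p_kv)_i}-\psi_{(p_{k-1}v)_i}\quad(1\le k\le k_1).
$$

Delete a link, that is, replace it by zero, if $k>k_0$ and $|(p_kv)_i-(p_{k-1}v)_i|\le8\varepsilon$. After deletion, put $s_k^2=n^{-1}\sum_i\int_0^1\chi_{k,i}^2$. The estimator is

$$
\widehat N(q)=\sum_{k=0}^{k_1}\frac1n\sum_{i=1}^n\chi_{k,i}(Z_i)\,1\Big\{|\chi_{k,i}(Z_i)|\le s_k\sqrt{n/2^k}\Big\}.
$$

### 3.3. Risk of the estimator

By (3) and (6), $s_0\le CG$ and $s_k\le C(1+d_k+d_{k-1})$. For $k>k_0$, a retained link has a bad endpoint, so $s_k\le C(d_k+d_{k-1})$. Consequently,

$$
\sum_k2^{k/2}s_k\le CG. \tag{7}
$$

We next bound the effect of deletion. Let $\bar\chi_{k,i}$ be the conditional mean of $\chi_{k,i}(Z_i)$, and let $\nu_i$ be the number of bad levels for $i$ in $[k_0,k_1]$. Then $n^{-1}\sum_i\nu_i\le4$. The good levels in this range form at most $\nu_i+1$ runs. All links inside a run are deleted, and their original means telescope to $O(\varepsilon)$. At most $2\nu_i$ other links are deleted, each with original mean $O(\varepsilon)$. Since level $k_1$ is good,

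$$
\frac1n\sum_i\Big|N(q(H_i)|H_i)-\sum_k\bar\chi_{k,i}\Big|\le C\varepsilon. \tag{8}
$$

Because $g\le C$, truncation changes the mean of the $k$th term of $\widehat N(q)$ by at most $Cs_k\sqrt{2^k/n}$. Let $t\ge3$. By Bernstein's inequality, this term is within $Cts_k\sqrt{2^k/n}$ of $n^{-1}\sum_i\bar\chi_{k,i}$, except with probability $2e^{-t2^k}$. The term depends on $q$ only through $(p_kv,p_{k-1}v)$, or through $p_0v$ if $k=0$, so there are at most $2^{2^{k+1}}$ cases. The total exceptional probability is at most $Ce^{-t}$. Integrating over $t$ and using (7) and (8) gives

$$
E\sup_q\Big|\widehat N(q)-\frac1n\sum_iN(q(H_i)|H_i)\Big|\le C\Big(\varepsilon+\frac G{\sqrt n}\Big).
$$

Let $\xi_i$ be independent symmetric signs. Since $n^{-1}\sum_i\bar\chi_{k,i}^2\le Cs_k^2$, the same argument with Hoeffding's inequality gives the same bound for $E\sup_q|n^{-1}\sum_i\xi_iN(q(H_i)|H_i)|$. By symmetrization,

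$$
E\sup_q|\widehat N(q)-N(q)|\le C(\varepsilon+G/\sqrt n).
$$

Applying the construction to the family $\{0\}$ gives an estimator $\widehat N(0)$ with the same bound. By (5), the estimator $\hat\theta(q)=\widehat N(q)/\max\{\widehat N(0),\pi/2\}$ has risk at most $C(\varepsilon+G/\sqrt n)$. ∎

## 4. Lower bounds for the minimax risk

Assumption 2 holds throughout this section. We derive two consequences of a small risk: a bound on packing numbers, and a chaining bound for height laws with few atoms. Section 4.4 uses the first to extend the second to all height laws.

### 4.1. Perturbations of the uniform law

Let $g_0(z)=2\sqrt{1-z}$, the Abel transform of the uniform density, and let $J=[a/2,1-a/2]$.

**Lemma 1.** *Let $\mu$ be a probability measure on $I$. Let $u(z,h)$ be measurable, continuously differentiable in $z$, and zero for $z\notin J$. If $\|u\|_\infty\|\partial_zu\|_\infty\le c$, there is $F\in\mathcal F$ whose observations have law proportional to $(g_0+u)\,dz\,d\mu$. Moreover, for every curve $q$,*

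$$
\Big|\pi\theta_F(q)-\int\big[\pi(1-q(h))+Au(q(h),h)\big]\mu(dh)\Big|\le\sup_h|Au(0,h)|. \tag{9}
$$

*Proof.* Split the Abel integral at distance $\rho$ from its singularity and integrate the outer part by parts. This gives

$$
|A\partial_zu|\le2\rho^{1/2}\|\partial_zu\|_\infty+2\rho^{-1/2}\|u\|_\infty .
$$

After optimizing over $\rho$, the function $\tilde f=1-\pi^{-1}A\partial_zu$ is within $4\sqrt c/\pi$ of $1$. For small $c$, the law $F$ proportional to $\tilde f\,dx\,d\mu$ on $[0,1]\times I$ belongs to $\mathcal F$. By (1), on $[0,1]$ we have $A\tilde f=g_0+u$ and $\pi\int_x^1\tilde f=\pi(1-x)+Au(x,h)$. The integral in (9) therefore equals $\theta_F(q)\,(\pi+\int Au(0,h)\,d\mu)$, and $0\le\theta_F(q)\le1$. ∎

Take $w=\phi''$, where $\phi\ne0$ is smooth and compactly supported, and put $W=Aw$. The function $W$ is continuous, and it is not identically zero by (1). Two integrations by parts give $|W(y)|\le C(1+|y|)^{-5/2}$. After translating, dilating and multiplying $\phi$ by a constant, we may assume that

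$$
\max|W|=W(0)=2,\qquad W\ge1\text{ on }[0,1].
$$

Fix $B\ge1$ such that $\phi$ is supported in $[-B,B]$ and $|W(y)|\le1$ for $|y|\ge B$. Note that $W(y)=0$ for $y\ge B$. Define

$$
w_{j,y}(z)=2^{j/2}w(2^j(z-y)),\qquad\text{so that}\quad Aw_{j,y}(x)=W(2^j(x-y)).
$$

Let $j_0$ be the least integer with $(B+1)2^{-j_0}\le a/2$. For $j\ge j_0$ and $a-2^{-j}\le y\le1-a$, the function $w_{j,y}$ is supported in $J$.

### 4.2. A bound from separated curves

Call a set of curves *$\delta$-separated under $\mu$* if $\mu(|q-q'|>\delta)>1/4$ for all distinct members $q,q'$. Define

$$
D(\delta)=1+\sup\{\ln|\mathcal S|:\ \mathcal S\subset\mathcal Q\text{ is finite and }\delta\text{-separated under some }\mu\}.
$$

Thus $D\ge1$, and $D$ is nonincreasing.

**Lemma 2.** *There are constants $0<c_0\le1$ and $C_1\ge e$ with the following property. Let $0<C_1\varepsilon\le\delta\le1$, and let $q_1,\dots,q_M\in\mathcal Q$, $M\ge1$, be $\delta$-separated under $\mu$. If $n\varepsilon^2\le(1+\ln M)\ln(\delta/\varepsilon)$, then $R_n\ge c_0\varepsilon$.*

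*Proof.* Consider the integers $j\ge j_0$ with $B/\delta\le2^j\le1/\varepsilon$. For large $C_1$, their number $L$ is of order $\ln(\delta/\varepsilon)$ and exceeds any prescribed constant. For a small constant $\alpha$, put $\beta=\alpha\varepsilon/L$, $u_0=0$ and

$$
u_l(z,h)=\beta\sum_jw_{j,q_l(h)}(z),\qquad1\le l\le M.
$$

Then $\int u_l\,dz=0$, $|\partial_zu_l|\le C\beta\varepsilon^{-3/2}$ and

$$
|u_l(z,h)|\le C\beta\max(\varepsilon,|z-q_l(h)|)^{-1/2}\,1\{|z-q_l(h)|\le\delta\}.
$$

Lemma 1 provides laws $F_0,\dots,F_M$. We bound the Kullback–Leibler divergence for one observation by the chi-square divergence. The divergence of the sample under $F_l$ from the sample under $F_0$ is then at most

$$
Cn\beta^2L\le C\alpha^2(1+\ln M).
$$

Fix $l\ge1$ and $l'\ne l$. We have $Au_l(q_l(h),h)=2\beta L$. The quantity $Au_{l'}(q_l(h),h)$ is at most $2\beta L$ everywhere, and at most $\beta L$ on a set of measure greater than $1/4$. Also, $|Au_l(0,h)|\le C\beta$ for all $l$. By (9),

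$$
\pi\big(\theta_{F_l}(q_l)-\theta_{F_{l'}}(q_l)\big)\ge\beta L/4-C\beta\ge\alpha\varepsilon/8 .
$$

When the divergences are at most a sufficiently small multiple of $1+\ln M$, the minimax risk is at least a constant times this separation [Tsybakov (2009), Theorem 2.2 for $M=1$ and Theorem 2.5 for $M\ge2$]. ∎

Lemma 2 gives the implication

$$
R_n<c_0\varepsilon\quad\Longrightarrow\quad D(\delta)\ln(\delta/\varepsilon)\le n\varepsilon^2\ \text{ for }C_1\varepsilon\le\delta\le1. \tag{10}
$$

### 4.3. A bound from random signs

For a finite set $\mathcal T$ in a Euclidean space, let $b(\mathcal T)=E\max_{t\in\mathcal T}\langle\xi,t\rangle$, where $\xi$ consists of independent symmetric signs. Let $\gamma_p(\mathcal T,d)$ be the infimum of $\sup_t\sum_k2^{k/p}\operatorname{diam}(\mathcal A_k(t),d)$ over nested admissible partitions. Theorem 5.4.1 of Talagrand (2014) states that, with a universal constant,

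$$
\gamma_2(\mathcal T,\|\cdot\|_2)\le C\Big(b(\mathcal T)+\sqrt{b(\mathcal T)\,\gamma_1(\mathcal T,\|\cdot\|_\infty)}\Big). \tag{11}
$$

Using trivial partitions until singletons are allowed shows that $\gamma_1(\mathcal T,\|\cdot\|_\infty)\le C\operatorname{diam}(\mathcal T,\|\cdot\|_\infty)\ln|\mathcal T|$.

**Lemma 3.** *Suppose that $0<\varepsilon\le1$ and $R_n\le\varepsilon$, and let $m=\lceil n\varepsilon^2\rceil$. Let $\mu_m$ be the empirical law of any $h_1,\dots,h_m\in I$. Every nonempty finite $\mathcal N\subset\mathcal Q$ has admissible partitions $\mathcal B_k$ with*

$$
\max_{q\in\mathcal N}\sum_{k:\,2^k\le m}2^{k/2}\operatorname{diam}\big(\mathcal B_k(q),d_{\mu_m,\varepsilon}\big)\le C\sqrt{m+\ln|\mathcal N|}.
$$

*Proof. Step 1: an exponential family.* Let $\Lambda$ consist of the pairs $\lambda=(j,y)$ with $j\ge j_0$, $2^j\le1/\varepsilon$ and $y\in2^{-j}\mathbb Z\cap[a-2^{-j},1-a]$. For signs $\sigma=(\sigma_{i\lambda})_{i\le m,\lambda\in\Lambda}$ and a small constant $\alpha$, put

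$$
U_i=\alpha\varepsilon\sum_\lambda\sigma_{i\lambda}\frac{w_\lambda}{g_0},\qquad u_i=g_0(e^{U_i}-1).
$$

At each level $j$ the supports have bounded overlap. Hence $\|U_i\|_\infty\le C\alpha\varepsilon^{1/2}$ and $\|U_i'\|_\infty\le C\alpha\varepsilon^{-1/2}$. The same bounds hold for $u_i$, and

$$
u_i=\alpha\varepsilon\sum_\lambda\sigma_{i\lambda}w_\lambda+O(\varepsilon)1_J .
$$

Apply Lemma 1 with a uniform label $i\in\{1,\dots,m\}$ in place of the height, and then give label $i$ the height $h_i$. This defines $F_\sigma\in\mathcal F$, because merging labels preserves the bound on the conditional density. We reveal the labels, which can only help an estimator. One observation then has density

$$
\frac{g_0(z)e^{U_i(z)}}{m\kappa_\sigma},\qquad\text{where }\kappa_\sigma\asymp1.
$$

Let $t(q)$ be the vector with coordinates $t_{i\lambda}(q)=W(2^j(q(h_i)-y))$. Since $\sum_\lambda|Aw_\lambda(0)|\le C\sum_j2^j2^{-5j/2}\le C$, inequality (9) gives, uniformly in $\sigma$ and $q$,

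$$
\pi\theta_{F_\sigma}(q)=\pi\int(1-q)\,d\mu_m+\frac{\alpha\varepsilon}m\langle\sigma,t(q)\rangle+O(\varepsilon). \tag{12}
$$

*Step 2: a product posterior.* Give $\sigma$ prior probability proportional to $\kappa_\sigma^n$. The normalizing constants cancel, and the posterior is proportional to

$$
\exp\Big(\sum_{i,\lambda}\sigma_{i\lambda}S_{i\lambda}\Big),\qquad S_{i\lambda}=\alpha\varepsilon\sum_{l:\ \text{observation }l\text{ has label }i}\frac{w_\lambda(Z_l)}{g_0(Z_l)}.
$$

The signs are thus exactly independent given the data.

We claim that $ES_{i\lambda}^2\le C$ under every $\sigma$. The variance is at most $Cn\varepsilon^2/m\le C$. Since $\int w_\lambda=0$, the mean is

$$
\frac{n\alpha\varepsilon}{m\kappa_\sigma}\Big(\int w_\lambda U_i+O(\varepsilon)\Big).
$$

For $\lambda,\lambda'$ at levels $j,j'$, integrate by parts twice, moving the derivatives off the function at the finer level. This gives $|\int w_\lambda w_{\lambda'}/g_0|\le C2^{-5|j-j'|/2}$. At level $j'$, at most $C2^{|j-j'|}$ supports meet that of $w_\lambda$. Therefore $|\int w_\lambda U_i|\le C\varepsilon$, and the claim follows.

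*Step 3: a Bernoulli process.* Let $\sigma'$ be a second draw from the posterior, conditionally independent of $\sigma$. Each of $\sigma,\sigma'$ has the same joint law with the data. Comparing both with an arbitrary estimator shows that

$$
E\max_{q\in\mathcal N}|\theta_{F_\sigma}(q)-\theta_{F_{\sigma'}}(q)|\le2R_n .
$$

By (12), $E\max_{q\in\mathcal N}|\langle\sigma-\sigma',t(q)\rangle|\le Cm$.

Given the data, the coordinates of $\sigma-\sigma'$ are independent and symmetric. This vector therefore has the law of $(\xi_{i\lambda}|\sigma_{i\lambda}-\sigma'_{i\lambda}|)$, with $\xi$ independent of everything else. By Step 2,

$$
E|\sigma_{i\lambda}-\sigma'_{i\lambda}|=E(\cosh S_{i\lambda})^{-2}\ge c .
$$

Jensen's inequality given $\xi$, followed by the contraction principle, yields $b(\mathcal T)\le Cm$ for $\mathcal T=t(\mathcal N)$. Since $|W|\le2$, (11) gives

$$
\gamma_2(\mathcal T,\|\cdot\|_2)\le C\sqrt m\,\sqrt{m+\ln|\mathcal N|}. \tag{13}
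$$

*Step 4: comparison of distances.* Let $a\le x<x'\le1-a$. At least $\ln_+((x'-x)/\varepsilon)-C$ of the levels in $\Lambda$ satisfy $2^j(x'-x)\ge B$. At each of them, choose the grid point $y$ with $0\le2^j(x-y)<1$. Then $W(2^j(x-y))\ge1$ and $W(2^j(x'-y))=0$. Averaging over the heights,

$$
d_{\mu_m,\varepsilon}(q,q')^2\le m^{-1}\|t(q)-t(q')\|_2^2+C .
$$

Pull back to $\mathcal N$ the partitions given by (13). The additive constant contributes at most $C\sum_{2^k\le m}2^{k/2}\le C\sqrt m$. ∎

### 4.4. Proof of the lower bound in Theorem 1

The next lemma shows that reducing the proportion $1/4$ in the definition of $D$ costs only logarithmic factors. It is proved in the Appendix and does not need Assumption 2.

**Lemma 4.** *Let $\mu$ be a probability measure, let $0<\eta\le1$, and suppose that $D(\delta)<\infty$. Then $\mathcal Q$ has a partition into at most $\exp\{CD(\delta)\ln^3(e/\eta)\}$ cells such that $\mu(|q-q'|>8\delta)\le\eta$ whenever $q,q'$ share a cell. The constant $C$ is universal.*

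Suppose that $R_n<c_0\varepsilon$ and $\varepsilon':=33C_1\varepsilon\le1$. We show that

$$
\Gamma(\varepsilon')\le C\sqrt n\,\varepsilon. \tag{14}
$$

Put $m=\lceil n\varepsilon^2\rceil$ and $\delta_b=C_1\varepsilon\omega_b$, where $b\geq0$ ranges over the indices with $\delta_b\le1$. Using (10) at $\delta=1$ and at $\delta=\delta_b$,

$$
\ln(1/\varepsilon)\le m\le2n\varepsilon^2,\qquad D(\delta_b)\le2m2^{-b}. \tag{15}
$$

Fix $\mu$. Write $d=d_{\mu,\varepsilon'}$ and $\rho_b(q,q')=\mu(|q-q'|>33\delta_b)$. By (4), $d^2\le\sum_b2^b\rho_b$.

*Step 1: auxiliary partitions.* For integers $r,s\ge0$, let $\mathcal P_{r,s}$ be the common refinement, over $b\ge r$, of the partitions in Lemma 4 with $\delta=\delta_b$ and $\eta=4^{-b-s}$. By (15),

$$
\ln|\mathcal P_{r,s}|\le Cm2^{-r}(1+r+s)^3,\qquad \sum_{b\ge r}2^b\rho_b\le2\cdot4^{-s}\ \text{ within each cell}. \tag{16}
$$

Let $\mathcal N$ contain one representative of each cell of $\mathcal P_{0,0}$, and let $\bar q$ be the representative of $q$. Then $\ln|\mathcal N|\le Cm$ and $d(q,\bar q)^2\le2$.

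*Step 2: choice of $m$ heights.* Draw $h_1,\dots,h_m$ independently from $\mu$, and put

$$
\Delta_b=\max_{q,q'\in\mathcal N}\big[\rho_b(q,q')-\mu_m(|q-q'|>\delta_b)\big]\ge0 .
$$

Let $\mu_m'$ be the empirical law of an independent sample $h_1',\dots,h_m'$. By Jensen's inequality, replacing $\mu$ by $\mu'_m$ in $\rho_b$ does not decrease $E\Delta_b$.

Apply Lemma 4 to $(\mu_m+\mu'_m)/2$ with $\delta=\delta_b$ and $\eta=2^{-b}$, and select one curve in each cell. If $p,p'$ are selected for $q,q'$, the triangle inequality gives

$$
\mu'_m(|q-q'|>33\delta_b)-\mu_m(|q-q'|>\delta_b)\le(\mu'_m-\mu_m)(|p-p'|>17\delta_b)+4\eta .
$$

Exchanging $h_i$ and $h_i'$ at random changes neither the law of the samples nor the pooled measure. Hoeffding's maximal inequality for these exchanges gives

$$
E\Delta_b\le4\eta+C\sqrt{D(\delta_b)\ln^3(e/\eta)/m}\le C2^{-b/2}(1+b)^{3/2}.
$$

Hence $E\sum_b2^{b/3}\Delta_b\le C$. Fix heights for which $\Delta_b\le C2^{-b/3}$ for all $b$. Let $\mathcal B_k$ be the partitions of $\mathcal N$ that Lemma 3 gives for these heights.

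*Step 3: partitions of $\mathcal Q$.* Put $k_*=\lfloor\log_2m\rfloor$.

For $k=k_*+s$ with $s\ge1$, take $\mathcal A_k=\mathcal P_{0,s}$. By (16), $\ln|\mathcal A_k|\le C2^k$ and the cells have $d$-diameter at most $\sqrt2\,2^{-s}$. These levels contribute at most $C\sqrt m$ to the chaining sum.

For $k=k_*-s$ with $0\le s\le k_*$, put $r=\lceil6s/5\rceil$. Place $q,q'$ in the same cell of $\mathcal A_k$ if $\bar q,\bar q'$ share a cell in both $\mathcal B_k$ and $\mathcal P_{r,0}$. Then

$$
\ln|\mathcal A_k|\le2^k+Cm2^{-6s/5}(1+s)^3\le C2^k .
$$

For such $q,q'$, inequalities (3), (16) and (4) give

$$
\begin{aligned}
d(q,q')^2&\le C+\sum_{b<r}2^b\big[\mu_m(|\bar q-\bar q'|>\delta_b)+C2^{-b/3}\big]\\
&\le C2^{4s/5}+3\,d_{\mu_m,\varepsilon}(\bar q,\bar q')^2 .
\end{aligned}
$$

The first term contributes at most $C\sqrt m\sum_s2^{-s/2}2^{2s/5}\le C\sqrt m$ to the chaining sum. The second contributes at most $C\sqrt m$ by Lemma 3. Since $\mu$ was arbitrary, these bounds and (15) prove (14).

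Thus the infimum in (2) is at most $C\varepsilon$ whenever $R_n<c_0\varepsilon$ and $33C_1\varepsilon\le1$. The same conclusion holds for larger $\varepsilon$, because the infimum is at most $2$. Letting $\varepsilon\downarrow R_n/c_0$ completes the proof of Theorem 1. ∎

## 5. Rates of convergence from packing numbers

The function $D$ is usually easier to compute than $\Gamma$. Define

$$
\varepsilon_n=\inf\big\{\varepsilon\in(0,1]:\ D(\delta)\ln(e\delta/\varepsilon)\le n\varepsilon^2\text{ for all }\delta\in[\varepsilon,1]\big\},
$$

with $\varepsilon_n=1$ if the set is empty.

**Theorem 2.** *Under Assumption 1, for $0<\varepsilon\le1/8$,*

$$
R_n\le C\varepsilon+\frac C{\sqrt n}\sum_{b:\ \varepsilon\omega_b\le1}\sqrt{2^bD(\varepsilon\omega_b)}. \tag{17}
$$

*If Assumption 2 also holds, then $c\,\varepsilon_n\le R_n\le C\varepsilon_n\ln\ln n$ for $n\ge3$.*

*Proof.* Assume that the sum in (17) is finite, and fix $\mu$. Put $l_b=\lceil\log_2D(\varepsilon\omega_b)\rceil$. For each value $l$ that occurs, let $\delta(l)$ be the smallest $\varepsilon\omega_b$ with $l_b=l$. Let $\mathcal A_k$ be the common refinement, over these values $l\le k$, of the partitions in Lemma 4 with $\delta=\delta(l)$ and $\eta=4^{l-k}$. Then

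$$
\ln|\mathcal A_k|\le C\sum_{l\le k}2^l(1+k-l)^3\le C2^k .
$$

By (4), every cell has $d_{\mu,8\varepsilon}$-diameter at most $\sum_b2^{b/2}\min(1,2^{l_b-k})$. Multiplying by $2^{k/2}$ and summing over $k$ gives at most a constant times the sum in (17). The last term of that sum is at least $c\sqrt{\ln(e/\varepsilon)}$. This bounds $\Gamma(8\varepsilon)$, and Theorem 1 gives (17).

If $\varepsilon\le1/8$ belongs to the set defining $\varepsilon_n$, each term of the sum in (17) is at most $C\sqrt n\,\varepsilon$. Also $\varepsilon\ge n^{-1/2}$, so there are at most $C\ln\ln n$ terms. Together with $R_n\le1$, this proves the upper bound. Finally, (10) shows that $R_n<c_0\varepsilon$ implies $\varepsilon_n\le C_1\varepsilon$. ∎

**Corollary 1.** *Fix a family satisfying Assumptions 1 and 2. The following hold as $n\to\infty$, with constants that may depend on the family.*

1. *$R_n\to0$ if and only if $D(\delta)<\infty$ for every $\delta>0$.*
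2. *Always $R_n\ge c\sqrt{\ln n/n}$. Moreover, $R_n=O(\sqrt{\ln n/n})$ if and only if $D$ is bounded.*
3. *If $D(\delta)\asymp\ln^p(e/\delta)$ on $(0,1]$ with $p\ge0$, then $R_n\asymp(\ln n)^{(p+1)/2}/\sqrt n$.*
4. *If $D(\delta)\asymp\delta^{-p}$ on $(0,1]$ with $p>0$, then $R_n\asymp n^{-1/(2+p)}$.*

*Proof.* The upper bounds follow from (17). Take $\varepsilon$ fixed and arbitrarily small in part 1, $\varepsilon=n^{-1/2}$ in parts 2 and 3, and $\varepsilon=n^{-1/(2+p)}$ in part 4.

For the lower bounds, apply Lemma 2 with $\varepsilon$ a small multiple of the asserted rate. Take $\delta=\sqrt\varepsilon$ in parts 2 and 3, and $\delta=C_1\varepsilon$ in part 4.

Necessity in part 1 follows from (10). If $R_n=O(\sqrt{\ln n/n})$, apply (10) with $\varepsilon=C\sqrt{\ln n/n}$ and fixed $\delta$. Letting $n\to\infty$ gives $D(\delta)\le2C^2$. ∎

In parts 3 and 4, $R_n\asymp\varepsilon_n$. The other end of the range in Theorem 2 also occurs, so $\varepsilon_n$ cannot replace the right side of (2).

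**Example 1.** Let $I=[1,2]$ and $a=1/4$. For a large integer $r$, put

$$
\varepsilon=2^{-2^{2r+1}},\qquad m=2^{4r},\qquad n=r^2m/\varepsilon^2,
$$

so that $\ln\ln n\asymp r$. For $r\le b\le2r$, let $\tau_b=\varepsilon2^{2^b}$ and $v_b=m2^{-b}$. Let $\mathcal Q$ consist of all curves $1/2+\sum_bq_b$, where $q_b$ equals either $0$ or $\tau_b$ on each of $v_b$ equal subintervals of $I$. We claim that $R_n\ge c\,\varepsilon_n\ln\ln n$.

Given $\delta$, let $b$ be the least index with $\delta<2\tau_b$. The components of smaller index sum to at most $\delta$, so $D(\delta)\le3v_b$. If there is no such index, then $D(\delta)=1$. In both cases $D(\delta)\ln(er\delta/\varepsilon)\le Cm$ for $\delta\le1$. Hence $\varepsilon_n\le C\varepsilon/r$.

Now take $\mu$ uniform on $I$, and choose $q$ uniformly from $\mathcal Q$. Wherever the $b$th components of two curves differ, the curves differ by at least $\tau_b/2$. In a cell of $d_{\mu,\varepsilon}$-diameter less than $c2^{b/2}$, any two $b$th components therefore differ on at most $v_b/4$ intervals. By Hoeffding's inequality, such a cell has probability at most $e^{-v_b/8}$.

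At the level $k$ with $2^k=v_b/16$, the union of these cells has probability at most $1/2$. This level thus contributes at least $c\sqrt{v_b2^b}=c\sqrt m$ to the expected chaining sum. There are $r+1$ such levels, so $\Gamma(\varepsilon)\ge cr\sqrt m=c\sqrt n\,\varepsilon$. Since $\Gamma$ is nonincreasing, Theorem 1 gives $R_n\ge c\varepsilon$, which proves the claim.

## 6. Application of the bounds to cylinder characteristics

Take $I=[1,2]$. Call $T(x,h)$ a *size characteristic* if it is nondecreasing in both arguments, as volume and surface area are. Then $P_F(T>t)=\theta_F(q)$ for the nonincreasing curve

$$
q(h)=\sup\{x\in[0,1]:T(x,h)\le t\},\qquad\sup\emptyset=0 .
$$

Conversely, every nonincreasing curve arises from $T(x,h)=x-q(h)$ and $t=0$.

**Corollary 2.** *The minimax risks over $\mathcal F$ have the orders in Table 1, with constants depending on $K$ and on the family. The lower bounds remain valid for the subclass of laws with joint density at most $K$.*

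**Table 1.** Minimax rates for simultaneous estimation.

| Family | Order of $D(\delta)$ | Order of $R_n$ |
|---|---|---|
| One curve with values in $[a,1-a]$ | $1$ | $\sqrt{\ln n/n}$ |
| Squared radius, aspect ratio, surface area or volume, at all thresholds | $\ln(e/\delta)$ | $\ln n/\sqrt n$ |
| Convex $1$-Lipschitz curves | $\delta^{-1/2}$ | $n^{-2/5}$ |
| Curves in the unit Hölder ball of order $s>0$ | $\delta^{-1/s}$ | $n^{-s/(2s+1)}$ |
| All size characteristics, at all thresholds | $\delta^{-1}$ | $n^{-1/3}$ |

*Proof.* Assumption 1 holds for monotone curves by approximation with rational step functions. The other families are separable in the supremum norm.

By the proof of Corollary 1, it suffices to bound $D$ from above and to exhibit separated sets of matching size that satisfy Assumption 2. We take $\mu$ uniform, so that the laws in Lemma 2 have joint densities close to $1$. The first row is immediate.

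In the second row, the curves are the truncations at $1$ of

$$
t,\qquad(ht)^2,\qquad\Big(\sqrt{h^2/4+t/(2\pi)}-h/2\Big)^2,\qquad t/(\pi h),
$$

for $t\geq0$. They are uniformly Lipschitz in $t$ and equal to $1$ for large $t$, which gives the upper bound on $D$. For small $t_0>0$ and $t\in[t_0,2t_0]$, they satisfy Assumption 2 for some $a$, and $\partial_tq\ge c$. A grid of mesh $C\delta$ gives the separated set.

In the last three rows, $\delta$-separated curves have $L_1(\mu)$ distance greater than $\delta/4$. Uniformly in $\mu$, the $L_1(\mu)$ entropies of these classes at radius $\delta$ are $O(\delta^{-1/2})$, $O(\delta^{-1/s})$ and $O(\delta^{-1})$, respectively [van der Vaart and Wellner (1996), Corollary 2.7.10 and Theorems 2.7.1 and 2.7.5].

For the separated sets, start from the respective curves

$$
\tfrac12+\tfrac12(h-\tfrac32)^2,\qquad \tfrac12,\qquad \tfrac12-\tfrac18(h-1).
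$$

Divide $I$ into $v$ equal intervals. On each, optionally add a rescaled copy of a fixed smooth bump, which has height $2\delta$ on seven eighths of the interval. The curves remain in the family if $v$ is a small multiple of $\delta^{-1/2}$, $\delta^{-1/s}$ or $\delta^{-1}$, respectively. Greedy selection and Hoeffding's inequality give at least $e^{v/18}$ choices that pairwise differ on more than $v/3$ intervals. They are $\delta$-separated because $7/24>1/4$. ∎

For comparison, suppose that $n$ pairs $(X_i,H_i)$ are observed directly. Monotone curves have $L_1(F_H)$ bracketing entropy $O(1/\delta)$, again by Theorem 2.7.5 of van der Vaart and Wellner (1996). Since $f\le K$, the corresponding sets have $L_2(F)$ bracketing entropy $O(\delta^{-2})$. The bracketing maximal inequality [Massart (2007), Theorem 6.8] then bounds the expected maximal error of the empirical law over all size characteristics by $O(\ln n/\sqrt n)$. From a section, the best possible order is $n^{-1/3}$.

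A polynomial loss remains under any fixed finite smoothness in the radius variable. For an integer $k\geq1$, take $\beta=\alpha\varepsilon^{1+k}/L$ in the proof of Lemma 2. The bound in the proof of Lemma 1, applied to derivatives of $u_l$, shows that the conditional densities have $k$ uniformly bounded derivatives in $x$. The risk is then at least $c\varepsilon^{1+k}$ whenever $n\varepsilon^{2+2k}\le(1+\ln M)\ln(\delta/\varepsilon)$, where $c$ now depends on $k$ too. For all size characteristics, this gives the lower bound $cn^{-(1+k)/(3+2k)}$.

## 7. Discussion

Over $\mathcal F$, the rate obtained by McGarrity, Sietsma and Jongbloed (2014) is optimal for a single interior curve. Corollary 1 identifies exactly the families of interior curves to which it extends. The complete volume distribution already requires a further factor $\sqrt{\ln n}$. The height distribution does not. Its curves $1\{h\le t\}$ have $D\le1+\ln4$, so (17) gives the upper bound $C\sqrt{\ln n/n}$ simultaneously in $t$.

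The results concern orders, and we have not determined sharp constants. The estimator requires nearly optimal partitions, and no claim is made about its computational cost. The general lower bound takes the worst case over all height laws, including discrete ones, although Table 1 needs only laws with bounded joint densities. For smoother classes than $\mathcal F$, we have proved only the lower bound at the end of Section 6.

## Appendix: Proof of Lemma 4

The first step is the halving argument of Alon, Hanneke, Holzman and Moran (2021), included to make the dependence on $k/v$ explicit. Rudelson and Vershynin (2006) give related covering bounds. The sampling in the second step goes back to Dudley (1978).

*Step 1: completing partial words.* Let $\mathcal S\subset\{0,1,*\}^k$. A set of coordinates is *shattered* if every binary pattern on it occurs in $\mathcal S$. Suppose that every shattered set has size at most $v$, where $1\le v\le k$. We claim that the stars can be replaced by bits so that at most $\exp\{Cv\ln^2(ek/v)\}$ binary words result.

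Let the *strength* of a class be the number of sets it shatters. A nonempty class has strength at least $1$, and $\mathcal S$ has strength at most $(ek/v)^v$. For any coordinate, consider the two subclasses having $0$ and $1$ there. Their strengths sum to at most the strength of the class, because a set shattered by both remains shattered when that coordinate is added.

Read a word of $\mathcal S$ from left to right, starting with $\mathcal S$ as the current class. At each coordinate, write the bit whose subclass is stronger, with $0$ in case of a tie. If the word has the opposite bit, correct the output and pass to the subclass with that bit. Each correction at least halves the strength, so there are at most $u=v\log_2(ek/v)$ corrections. Their positions determine the output. The number of outputs is therefore at most

$$
\sum_{i\le u}\binom ki\le(k/v)^u(1+v/k)^k\le(k/v)^ue^v,
$$

which proves the claim.

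*Step 2: reduction to finitely many heights.* Write $D=D(\delta)$. Suppose that $q_1,\dots,q_M\in\mathcal Q$ satisfy

$$
\mu(|q_l-q_{l'}|>4\delta)>\eta/2\qquad(l\ne l'). \tag{18}
$$

We show that $\ln M\le CD\ln^3(e/\eta)$, and may assume that $\ln M\ge8D$. Sample $k=\lceil32\eta^{-1}\ln M\rceil$ heights from $\mu$. By Chernoff's inequality and a union bound, there is a sample $h_1,\dots,h_k$ on which every pair differs by more than $4\delta$ at more than $\eta k/4$ coordinates.

*Step 3: encoding a curve.* We encode $q\in\mathcal Q$ in rounds. Each round has a set $U$ of active coordinates, initially $\{1,\dots,k\}$.

Fix a maximal subfamily of $\mathcal Q$ that is $\delta$-separated under the empirical law of $(h_i)_{i\in U}$. It has at most $e^D$ members. By maximality, one member $p$ satisfies $|q-p|\le\delta$ on at least three quarters of $U$.

Associate with each $q'\in\mathcal Q$ a word of length $k$. Its $i$th symbol is $0$ if $|q'(h_i)-p(h_i)|\le\delta$, it is $1$ if this difference exceeds $2\delta$, and it is $*$ otherwise. Suppose that these words shatter $v$ coordinates. Greedy selection gives at least $e^{v/8}$ patterns at pairwise Hamming distance greater than $v/4$. The corresponding curves are $\delta$-separated under the empirical law of those $v$ heights, so $v\le8D$.

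Complete the word of $q$ by Step 1, and record $p$ and the completed word. The new active set consists of the coordinates in $U$ at which the completed word is $1$. It has at most $|U|/4$ elements. At every discarded coordinate, $|q-p|\le2\delta$.

After at most $\lceil\log_4(4/\eta)\rceil$ rounds, no more than $\eta k/4$ coordinates are active. Two curves with the same record have the same active sets and differ by at most $4\delta$ at every discarded coordinate. The curves $q_1,\dots,q_M$ therefore have different records, and

$$
\ln M\le CD\ln(e/\eta)\,\ln^2\Big(\frac{C\ln M}{\eta D}\Big).
$$

With $x=(\ln M)/D$ and $\ell=\ln(e/\eta)$, this gives $x\le C\ell(\ell+\ln x)^2\le C\ell^3+C\ell\sqrt x$. Hence $x\le C\ell^3$.

Finally, take a maximal family satisfying (18), and assign each $q\in\mathcal Q$ to a member $q_l$ with $\mu(|q-q_l|>4\delta)\le\eta/2$. The resulting partition has the required properties. ∎
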